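# Universality of LP Relaxations One Level Below Tightness

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that deleting one variable from a binary pairwise model leaves it balanced. Weller, Rowland and Sontag showed that the triplet LP relaxation is then tight, and that its optimum is linear in the marginal of that variable. Level $r$ of the Sherali-Adams hierarchy has the same properties with $r-2$ deleted variables. We show that for every fixed $r\ge3$, they fail completely with one more, even in models of maximum degree 3 with only $r-1$ repulsive edges. Every nonempty rational polytope in the unit cube is, up to scale, a coordinate projection of the optimal face of such a model of linear size. With potentials of unrestricted magnitude, the optimum as a function of one marginal can follow any rational concave piecewise linear shape on an interval, and can have exponentially many pieces. For triplets we classify every pattern of repulsive edges: stars give integral optima, a triangle gives third-integral optima, and all other patterns are universal.

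## 1 Introduction

Linear programming (LP) relaxations are a standard way to seek a most likely (MAP) configuration of a graphical model. For binary pairwise models, the relaxation on the local polytope LOC remains simple even when it is not tight, since all vertices of LOC are half-integral (Padberg, 1989).

Weller, Rowland and Sontag (2016), henceforth WRS, found comparable structure on the triplet polytope TRI. They consider *almost balanced* models, in which every frustrated cycle passes through a special variable $s$, and prove three statements.

- LP+TRI is tight (their Theorem 8).
- The optimum subject to $q_s=x$ is linear in $x$ (their Theorem 9).
- This optimum is attained with all singleton marginals in $\{0,x,1-x,1\}$ (their Theorem 11).

By conditioning, all three extend to clusters of size $r$ and $r-2$ special variables. With $r-1$ special variables, a clique shows that tightness can fail. One might still hope for weaker forms of the other two statements: a bounded number of linear pieces, a bounded set of marginal values, or at least a relaxation easier than a general LP. After all, MAP inference in these models takes only $2^{r-1}$ minimum cuts.

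We rule out each of these at every level $r\ge3$, using models with just $r-1$ repulsive edges (Theorems 2 and 3). This number of edges is the least possible. For TRI, we show that the triangle is the only pattern of repulsive edges that lies between tightness and universality (Theorem 4).

The main difficulty is feasibility. Level $r$ constrains every set of $r$ variables, including variables from distant parts of a construction, so gadgets cannot be checked separately. We handle all sets at once with one explicit signed measure (§6).

### 1.1 Related Work

Weller (2016), using a theorem of Guenin (2001), characterized the signed graphs on which LP+TRI is always tight. Wainwright and Jordan (2004) and Rowland et al. (2017) give conditions for tightness at higher levels. These results concern whether the optimum is integral, while we ask what it can be otherwise.

The closest work is by Průša and Werner (2013), who proved that the local polytope is universal for variables with three labels. We borrow their idea of first rewriting an LP as a system of additions. Their theorem has no binary counterpart on LOC, by half-integrality. To our knowledge, universality has not been shown for all higher levels, or under a bound on the number of repulsive edges.

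The case $r=3$ is related to multicommodity flows. Directed two-commodity flow is as hard as linear programming (Itai, 1978; Ding et al., 2022). Undirected problems with three disjoint demand pairs have unbounded dual fractionality (see Hirai, 2009), and demand polytopes on six terminals can have arbitrarily steep facets (Krauthgamer and Mosenzon, 2022). Large denominators at $r=3$ are therefore to be expected, but these constructions do not address clusters of size four or more. Our result for a repulsive triangle rests on the five-terminal theorem of Karzanov (1987).

## 2 Preliminaries

A model has variables $x_v\in\{0,1\}$, $v\in V$, and a score
$$\theta_\emptyset+\sum_v\theta_vx_v+\sum_{uv}W_{uv}x_ux_v$$
to be maximized. An edge is *attractive* if $W_{uv}>0$ and *repulsive* if $W_{uv}<0$. A model is *balanced* if flipping some variables makes all edges attractive. The *energy* is the negative of the score.

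A point $q$ of the polytope $\mathbb L_r$ assigns a probability distribution to every set of at most $r$ variables, consistently under marginalization. Thus $\mathbb L_2$ gives LOC and $\mathbb L_3$ gives TRI. If $f$ is a sum of functions of at most $r$ variables each, we write $\langle f\rangle$ for its expectation under $q$. In particular, $q_v=\langle x_v\rangle$ and $q_{uv}=\langle x_ux_v\rangle$.

The relaxation LP+$\mathbb L_r$ maximizes the expected score. Following WRS, let $F^v_r(x)$ be its optimum subject to $q_v=x$. This function is always concave and piecewise linear.

For $r=3$, the next statement contains the three results of WRS; see also Rowland et al. (2017). The extension is a standard conditioning argument, included to locate the threshold.

**Proposition 1.** *Suppose that deleting a set $S$ of at most $r-2$ variables leaves a balanced model. Then LP+$\mathbb L_r$ is tight. For every $v$, the function $F_r^v$ is linear, and $F^v_r(x)$ is attained with all singleton marginals in $\{0,x,1-x,1\}$.*

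*Proof.* Flip variables so that all edges outside $S$ are attractive, and let $q\in\mathbb L_r$. Draw $x_S$ from its distribution under $q$, and draw $t$ uniformly from $[0,1]$. For $u\notin S$, set $x_u=1$ when $q(x_u=1\mid x_S)>t$.

This preserves singleton marginals and the marginals of edges that meet $S$. For any other edge $uw$, the cluster $S\cup\{u,w\}$ gives
$$q(x_u=x_w=1\mid x_S)\le\min\{q(x_u=1\mid x_S),\,q(x_w=1\mid x_S)\},$$
so the edge marginal does not decrease. Hence $F^v_r(x)$ is attained by a true distribution. The best one mixes a best configuration having $x_v=1$ with a best one having $x_v=0$. ∎

## 3 Main Results

From here on $r\ge3$ is fixed, $k=r-1$, and implied constants may depend on $r$. Call a model **$k$-repulsive** if it has maximum degree at most 3 and exactly $k$ repulsive edges, which are pairwise disjoint. Deleting one end of each of these edges leaves an attractive model.

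Consider a polytope $P=\{\xi\in[0,1]^d:A\xi\le\mathbf b\}$ with integer data. Its *size* $L$ is $d$, plus the number of rows, plus the total binary length of the nonzero entries of $A$ and $\mathbf b$.

**Theorem 2 (Universality).** *Given $P$, one can construct in polynomial time a $k$-repulsive model with $O(L)$ variables and integer potentials of magnitude $O(L)$, together with variables $a_1,\dots,a_d$ and a number $\varepsilon=\Omega(L^{-2})$, such that:*

*(i) if $P=\emptyset$, the optimum of LP+$\mathbb L_r$ is negative;*

*(ii) if $P\neq\emptyset$, the optimum is $0$ and*
$$\{(q_{a_1},\dots,q_{a_d}):q\text{ is optimal}\}=\varepsilon P.$$

Thus solving the relaxation on these models solves arbitrary systems of linear inequalities over the unit cube. The next result shows what becomes of Theorems 9 and 11 of WRS.

**Theorem 3 (Fixing one marginal).** *Each of the following holds for some $k$-repulsive model and some end $s$ of a repulsive edge.*

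*(i) Given a concave piecewise linear $g:[0,1]\to[0,1]$ with rational data, there are $x_0<x_1$ such that $F_r^s(x_0+u(x_1-x_0))=g(u)$ for all $u\in[0,1]$.*

*(ii) Given $m\ge1$, the model has $O(m)$ variables and $F^s_r$ has at least $2^m$ linear pieces.*

*(iii) Given $m\ge1$, the model has $O(m)$ variables and integer potentials of magnitude $O(m)$. For some $x$ and some positive integer $K$, every optimum subject to $q_s=x$ has each of $2^{-i}/K$, $0\le i\le m$, among its singleton marginals.*

*No bound on the magnitude of the potentials is claimed in (i) or (ii).*

For a graph $\Gamma$, let $\mathcal M(\Gamma)$ be the class of models whose repulsive edges form a copy of a subgraph of $\Gamma$. Attractive edges and singleton potentials are unrestricted. We call a relaxation *universal* on a class if the class contains the models of Theorem 2.

**Theorem 4 (Trichotomy for TRI).** *Let $\Gamma$ be a nonempty graph without isolated vertices.*

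*(i) If $\Gamma$ is a star, LP+TRI is tight on $\mathcal M(\Gamma)$.*

*(ii) If $\Gamma$ is a triangle, LP+TRI is not always tight on $\mathcal M(\Gamma)$, but it always has an optimum with all singleton and edge marginals in $\{0,\frac13,\frac23,1\}$.*

*(iii) Otherwise, LP+TRI is universal on $\mathcal M(\Gamma)$.*

In a bipartite graph, the largest matching and the smallest vertex cover have the same size, by Kőnig's theorem. Proposition 1 and Theorem 2 therefore give a dichotomy at every level.

**Corollary 5.** *Let $\Gamma$ be bipartite and $r\ge3$. If $\Gamma$ has $r-1$ disjoint edges, LP+$\mathbb L_r$ is universal on $\mathcal M(\Gamma)$. Otherwise it is tight on $\mathcal M(\Gamma)$.*

## 4 Enforcing Equations with Pairwise Potentials

In §4–§7 we work with *special* variables $s_1,\dots,s_k$, and call the other variables *ordinary*. We use $s_j$ also for the value of that variable. Define
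$$e_0=1-\sum_{j=1}^ks_j,\qquad e_j=s_j\quad(1\le j\le k),\qquad \pi=\sum_{j<l}s_js_l .$$
When $\pi=0$, the special variables have $k+1$ possible *states*. In state $0$ all are zero, and in state $j\ge1$ only $s_j$ is one. The function $e_j$ then indicates state $j$.

For $q\in\mathbb L_r$ and an ordinary variable $v$, put
$$p_j=\langle e_j\rangle,\qquad y_j(v)=\langle x_ve_j\rangle .$$
Then $\sum_jp_j=1$ and $\sum_jy_j(v)=q_v$. For a set $I$ of states, $e_I$ and $y_I$ denote the sums over $j\in I$.

### 4.1 Pins and Arcs

We use two kinds of requirement.

- A **pin** requires $y_j(v)=0$ or $y_j(v)=p_j$, where $0\le j\le k$.
- An **arc** $u\to v$ joins two ordinary variables. It carries one or more *labels* $I$, each of the form $\{j\}$ or $\{0,j\}$ with $j\ge1$. It requires $\langle x_u(1-x_v)\rangle=0$, and $y_I(u)=y_I(v)$ for each label.

Given an energy $E$, a *zero* of $E$ is a point $q\in\mathbb L_r$ with $\langle E\rangle=0$.

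**Lemma 6.** *For any list of pins and arcs, there is a pairwise energy $E$ with $\langle E\rangle\ge0$ on $\mathbb L_r$, whose zeros are exactly the points that satisfy $\langle\pi\rangle=0$ and all the requirements. Every repulsive edge of $E$ meets a special variable. Every zero satisfies $0\le y_j(v)\le p_j$ for all $j$ and $v$.*

*Proof.* Let $E$ be the sum of the following terms:

1. the term $\pi$, and the term $x_u(1-x_v)$ for each arc;
2. $x_ve_j+\pi$ for each pin $y_j(v)=0$, and $(1-x_v)e_j+\pi$ for each pin $y_j(v)=p_j$;
3. $(x_v-x_u)e_I+x_u(1-x_v)+\pi$ for each label $I$ of each arc.

We claim that each term has nonnegative expectation. This is clear for type 1. For every integer $n\ge0$,
$$1-n+\binom n2=\tfrac12(n-1)(n-2)\ge0. \tag{1}$$
Hence $e_0+\pi\ge0$, so a term of type 2 is a nonnegative function of $k+1=r$ variables.

For type 3 with $I=\{j\}$, the expression $(x_v-x_u)s_j+x_u(1-x_v)$ is a nonnegative function of three variables. For $I=\{0,j\}$, let $n=\sum_{l\ne j}s_l$. The term equals
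$$\Big[(x_v-x_u)(1-n)+x_u(1-x_v)+\binom n2\Big]+s_jn .$$
The bracket does not involve $s_j$, so it depends on $r$ variables. It equals $\binom n2$ if $x_u=x_v$, the expression (1) if $x_u<x_v$, and $n+\binom n2$ if $x_u>x_v$. Since also $\langle s_jn\rangle\ge0$, the claim follows.

Thus $\langle E\rangle=0$ exactly when every term has expectation zero. Once the terms of type 1 vanish, the others state the required equations. The bounds on $y_j(v)$ follow because the expressions of type 2 have nonnegative expectation whether or not they occur in $E$. Finally, products of two ordinary variables arise only from $x_u(1-x_v)$, which is attractive. ∎

### 4.2 Reducing to $k$ Repulsive Edges

**Lemma 7.** *Let $E$ be as in Lemma 6, on variables $V$. There is a $k$-repulsive energy $E'$ on variables $V'\supseteq V$, with each $s_j$ on a repulsive edge, such that $\langle E'\rangle\ge0$ on $\mathbb L_r$. The restrictions to $V$ of the zeros of $E'$ are exactly the zeros of $E$. The coefficients of $E'$ are integers. Their magnitudes and $|V'|$ are at most linear in the number of variables, pins and arcs.*

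*Proof.* Give each edge of $E$ its own copy of each of its two ends. For each repulsive edge, choose one special end and designate its copy as *negated*. The *literal* of a copy $w$ is $1-x_w$ if the copy is negated, and $x_w$ otherwise. Rewrite each product in $E$ using the literals of its copies. All these edges are now attractive.

Join the non-negated copies of each variable $v$ in a path starting at $v$. Join the negated copies of $s_j$ in a path starting at a new variable $\bar s_j$. Let
$$R=\sum_{\text{path edges }ww'}(x_w-x_{w'})^2+\sum_{j=1}^k(1-s_j-\bar s_j)^2 .$$
Let $B$ be the sum of the absolute values of the edge coefficients of $E$. Define $E'$ to be the rewritten energy plus $(2B+1)R$. Degrees are at most 3, and the only repulsive edges are the $s_j\bar s_j$.

On $\mathbb L_3$, probabilities of disagreement obey the triangle inequality. So each literal disagrees with its original variable with probability at most $\langle R\rangle$. Replacing one factor of a product by its literal involves a triplet, and changes the expectation by at most this probability. Therefore
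$$\langle E'\rangle\ge\langle E\rangle-2B\langle R\rangle+(2B+1)\langle R\rangle\ge\langle E\rangle\ge0,$$
and a zero of $E'$ restricts to a zero of $E$.

Conversely, extend a zero of $E$ by setting every literal equal to its original and $\bar s_j=1-s_j$. Any $r$ variables of $V'$ are functions of at most $r$ variables of $V$, so this gives a point of $\mathbb L_r$. It is a zero of $E'$. ∎

## 5 A Model for a System of Additions

### 5.1 Elementary Systems

An *elementary system* has unknowns $z_0,\dots,z_N\in[0,1]$ and equations of the forms
$$z_i=0,\qquad z_i=1,\qquad z_i+z_{i'}=z_{i''}\quad(i,i',i''\text{ distinct}).$$
Its size $T$ is the number of unknowns plus the number of equations.

We can copy an unknown by adding to it a fresh unknown fixed at 0, so distinctness is no restriction. We can halve $z$ by writing $w+w'=z$, where $w'$ is a copy of $w$. We can impose $z\le z'$ with a slack unknown. The next lemma adapts the reduction of Průša and Werner (2013).

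**Lemma 8.** *Let $P$ have size $L$, and let $\kappa$ be the largest power of 2 with $(d+1)\kappa\le\frac12$. There is an elementary system of size $O(L)$, leaving $z_0$ unconstrained, whose solutions project onto $\kappa P$ in the coordinates $z_1,\dots,z_d$.*

*Proof.* Obtain $\kappa$ from 1 by repeated halving, and impose $z_i\le\kappa$ for $1\le i\le d$. Rearrange each row of $Az\le\kappa\mathbf b$ so that both sides are nonnegative integer combinations of $z_1,\dots,z_d,\kappa$. Let $\ell$ be the largest binary length of a coefficient in the row.

For one side, let $\sigma_t\le\frac12$ be the sum of those quantities whose coefficient has bit $t$ equal to one. Put $w_0=0$ and $w_{t+1}=(w_t+\sigma_t)/2$. Then $w_\ell$ is $2^{-\ell}$ times that side, and every intermediate value lies in $[0,1]$. Do the same for the other side and compare the results. The number of equations is linear in the length of the row. ∎

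### 5.2 The Construction

Fix an elementary system and an integer $C\ge12T$. The ordinary variables are as follows.

**Unknowns.** For each $z_i$ take a variable $a_i$, with pins $y_j(a_i)=0$ for all $j\ge1$. An equation $z_i=0$ adds the pin $y_0(a_i)=0$. An equation $z_i=1$ adds the pin $y_0(a_i)=p_0$.

**Additions.** For each equation $z_i+z_{i'}=z_{i''}$ take five new variables $c,c',b,b',b''$. Impose the pins $y_1(c)=0$ and $y_0(c')=0$, and these arcs:

| Arcs | Label |
|---|---|
| $c'\to c$ | $\{2\}$ |
| $a_i\to b$ and $c\to b$ | $\{0,1\}$ |
| $a_{i'}\to b'$ and $c'\to b'$ | $\{0,2\}$ |
| $a_{i''}\to b''$ and $c\to b''$ | $\{0,2\}$ |

We call $b,b',b''$ *comparators* of $a_i,a_{i'},a_{i''}$, of *types* $1,2,2$ respectively. All ordinary variables introduced so far are *gadget variables*.

**The chain.** Take variables $h_0,\dots,h_{2C}$ and arcs
$$a_0\to h_0\to h_1\to\dots\to h_{2C}.$$
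For even $t$, the arc into $h_t$ has all labels $\{0,j\}$, and we pin $y_0(h_t)=0$. For odd $t$, it has all labels $\{j\}$, and we pin $y_0(h_t)=p_0$. Finally, we pin $y_j(h_{2C})=p_j$ for all $j\ge1$.

The chain makes state 0 rare, which leaves room for all the gadgets. Its even steps are modelled on the familiar point of $\mathbb L_r$ that gives marginal $1/r$ to each of $r+1$ mutually exclusive variables (see Laurent, 2003).

Let $E$ be the energy given by Lemma 6.

**Theorem 9.** *As $q$ ranges over the zeros of $E$, the vector $(q_{s_1},q_{a_0},\dots,q_{a_N})$ ranges exactly over the vectors*
$$\lambda\,(C+z_0,\;z_0,\dots,z_N),\qquad \lambda=\frac1{1+k(C+z_0)}, \tag{2}$$
*where $z$ solves the elementary system.*

We prove one direction now and the other in §6.

### 5.3 From a Zero to a Solution

Let $q$ be a zero. The pins give $q_{a_i}=y_0(a_i)\in[0,p_0]$. Following the chain gives $y_j(h_{2t})=q_{a_0}+tp_0$ for each $j\ge1$, and so
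$$p_j=q_{a_0}+Cp_0 .$$
Since the $p_j$ sum to one, $p_0>0$. Put $z_i=q_{a_i}/p_0\in[0,1]$. Then $p_0=\lambda$ and $q_{s_1}=\lambda(C+z_0)$.

Equations $z_i=0$ and $z_i=1$ hold by their pins. For an addition, the arcs and pins give
$$q_{a_i}=y_0(c),\qquad q_{a_{i'}}=y_2(c')=y_2(c),\qquad q_{a_{i''}}=y_0(c)+y_2(c).$$
Hence $z$ is a solution.

## 6 Demonstrating Feasibility on All Clusters

In this section we fix a solution $z$ and build a zero of $E$ with the marginals (2). We identify a configuration with the set of variables equal to one, and write $\delta_Y$ for unit mass on the set $Y$.

### 6.1 A Criterion Using Signed Measures

**Lemma 10.** *Let $\nu_0,\dots,\nu_k$ be signed measures on configurations of the ordinary variables, with combined total mass $1/\lambda>0$. Suppose that for all distinct $j,l\ge1$:*

*(a) $\nu_j\ge0$;*

*(b) $\nu_0$ has a nonnegative marginal on each single variable;*

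*(c) $\nu_0+\nu_j$ has a nonnegative marginal on each pair of variables;*

*(d) $\nu_0+\nu_j+\nu_l\ge0$.*

*Give mass $\lambda\nu_j(Y)$ to state $j$ together with configuration $Y$, for $0\le j\le k$. The marginals of this signed measure form a point of $\mathbb L_{k+1}$ with $\langle\pi\rangle=0$.*

*Proof.* Consistency, normalization and $\langle\pi\rangle=0$ are immediate, so we check nonnegativity. Take a cluster of at most $k+1$ variables, and let $J$ index the special variables outside it. The cluster has at most $|J|+1$ ordinary variables.

An assignment to the cluster with two special variables equal to one has mass zero. If exactly $s_j$ is one, the mass comes from $\nu_j$, and (a) applies. If none is one, the mass comes from $\nu_0+\sum_{j\in J}\nu_j$. It is nonnegative by (b) if $|J|=0$, by (c) if $|J|=1$, and by (a) and (d) if $|J|\ge2$. ∎

### 6.2 Masses on the Gadget Variables

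Let $Z_i$ consist of $a_i$ and all its comparators. For each addition $z_i+z_{i'}=z_{i''}$, let
$$U=\{c,b,b''\},\qquad U'=\{c',c,b,b',b''\}.$$
Define masses $m_0,\dots,m_k$ on nonempty sets of gadget variables as follows. All masses not listed are zero.

| Set | Masses |
|---|---|
| $Z_i$ | $m_0=z_i$ |
| $U$, for the addition $z_i+z_{i'}=z_{i''}$ | $m_0=z_i$ |
| $U'$, for the same addition | $m_2=z_{i'}$ |
| $\{v\}$, for a comparator $v$ of $a_i$ of type $\tau$ | $m_0=-z_i$, and $m_j=z_i$ for $j\notin\{0,\tau\}$ |

For every $j$,
$$\sum_Y|m_j(Y)|\le4T\le C/3. \tag{3}$$

Write $\hat y_j(v)=\sum_{Y\ni v}m_j(Y)$. The entries that we need are:

| $v$ | $a_i$ | $c$ | $c'$ | $b$ | $b'$ | $b''$ |
|---|---|---|---|---|---|---|
| $\hat y_0(v)$ | $z_i$ | $z_i$ | $0$ | $z_i$ | $0$ | $z_i$ |
| $\hat y_1(v)$ | $0$ | $0$ | $0$ | $0$ | | |
| $\hat y_2(v)$ | $0$ | $z_{i'}$ | $z_{i'}$ | | $z_{i'}$ | $z_{i'}$ |

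Also $\hat y_j(a_i)=0$ for every $j\ge1$. Since $z$ is a solution, the values $y_j=\lambda\hat y_j$ and $p_0=\lambda$ satisfy all pins and label equations on the gadget variables. Moreover, $0\le\hat y_0(v)\le1$ throughout.

**Lemma 11.** *Let $j\ge1$, and let $v,w$ be distinct gadget variables. Each of the following families has nonnegative total mass under $m_0+m_j$:*

*(i) the sets containing both $v$ and $w$;*

*(ii) the sets containing $v$ but not $w$;*

*(iii) the sets other than $Z_0$ containing $v$.*

*Proof.* Under $m_0+m_j$, only singletons of comparators of type $j$ can have negative mass. This proves (i). It also proves (ii) and (iii) unless $v$ is such a comparator.

So let $v$ be a comparator of $a_i$ of type $j$, and let $U,U'$ belong to its addition. The singleton $\{v\}$ has mass $-z_i$. There are two ways to offset this:

- the set $Z_i$, which has mass $z_i$;
- those of $U,U'$ that contain $v$, which also have total mass $z_i$.

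For the second, $b$ uses $U$, $b'$ uses $U'$, and $b''$ uses both together with the addition equation. This proves (iii).

The three indices of an addition are distinct, so $Z_i\cap(U\cup U')=\{v\}$. Hence at least one of the two offsets avoids $w$, which proves (ii). ∎

### 6.3 Attaching the Chain

Let $H_t=\{h_t,\dots,h_{2C}\}$, with $H_{2C+1}=\emptyset$. Define measures on the chain by
$$\alpha=\frac1C\sum_{t=1}^C\delta_{H_{2t}},\qquad \beta=\sum_{t=0}^C\delta_{H_{2t+1}} .$$
Their total masses are $1$ and $C+1$. Counting gives
$$C\alpha(h_t=1)=\lfloor t/2\rfloor,\qquad \beta(h_t=1)=\lceil t/2\rceil, \tag{4}$$
and therefore
$$\beta(h_t=\zeta)\ge C\alpha(h_t=\zeta)\qquad\text{for }\zeta\in\{0,1\}. \tag{5}$$

On the gadget variables, put
$$\Delta_j=\sum_{Y\ne Z_0}m_j(Y)(\delta_Y-\delta_\emptyset),$$
which has total mass zero. In the products below, the first factor is on the chain and the second is on the gadget variables:
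$$
\begin{aligned}
\nu_0&=\beta\otimes\delta_\emptyset+\alpha\otimes(\Delta_0-C\delta_\emptyset)+z_0\,\delta_{H_0}\otimes(\delta_{Z_0}-\delta_\emptyset),\\
\nu_j&=\alpha\otimes(\Delta_j+C\delta_\emptyset)+z_0\,\delta_{H_0}\otimes\delta_\emptyset\qquad(j\ge1).
\end{aligned}
$$
The total mass of $\nu_0$ is $1$, and that of each other $\nu_j$ is $C+z_0$. These sum to $1/\lambda$.

For a gadget variable $v$, we have $\nu_j(v=1)=\hat y_j(v)$ for all $j$. For the chain, (4) gives
$$\nu_0(h_t=1)=t\bmod2,\qquad \nu_j(h_t=1)=z_0+\lfloor t/2\rfloor\quad(j\ge1). \tag{6}$$

### 6.4 Checking the Four Conditions

**Condition (a).** For $j\ge1$ we have $m_j\ge0$. By (3), $\Delta_j+C\delta_\emptyset\ge0$.

**Condition (b).** The measure $\nu_0$ has total mass 1. By §6.2 and (6), $\nu_0(v=1)\in[0,1]$ for every ordinary $v$.

**Condition (c).** We have
$$\nu_0+\nu_j=\beta\otimes\delta_\emptyset+\alpha\otimes(\Delta_0+\Delta_j)+z_0\,\delta_{H_0}\otimes\delta_{Z_0}. \tag{7}$$
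There are three exhaustive cases.

- *Two chain variables.* The middle term of (7) has zero marginal, and the other terms are nonnegative.
- *Two gadget variables.* The three assignments other than $(0,0)$ have nonnegative mass, by Lemma 11(i) and (ii). Together they have mass at most $C$, by (3). The total mass of (7) exceeds $C$, so $(0,0)$ has nonnegative mass too.
- *A chain variable $h_t$ and a gadget variable $v$.* Discard the last term of (7), which is nonnegative. Let $\gamma=(\Delta_0+\Delta_j)(v=1)$. By Lemma 11(iii) and (3), $0\le\gamma\le C$. The assignment $(\zeta,1)$ has mass $\gamma\alpha(h_t=\zeta)\ge0$. The assignment $(\zeta,0)$ has mass $\beta(h_t=\zeta)-\gamma\alpha(h_t=\zeta)$, which is nonnegative by (5).

**Condition (d).** For distinct $j,l\ge1$,
$$\nu_0+\nu_j+\nu_l=\beta\otimes\delta_\emptyset+\alpha\otimes(\Delta_0+\Delta_j+\Delta_l+C\delta_\emptyset)+z_0\,\delta_{H_0}\otimes(\delta_{Z_0}+\delta_\emptyset).$$
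At least one of $j,l$ differs from the type of any given comparator, so $m_0+m_j+m_l\ge0$. The coefficient of $\delta_\emptyset$ in the middle term is nonnegative by (3).

Lemma 10 now gives a point $q\in\mathbb L_r$ with $\langle\pi\rangle=0$ and the marginals (2). Every configuration used satisfies $x_u\le x_v$ on every arc $u\to v$. For the arc $a_0\to h_0$, this holds because $Z_0$ occurs only together with $H_0$. All pins and label equations hold by §6.2 and (6). Thus $q$ is a zero of $E$, which completes the proof of Theorem 9. ∎

## 7 Combining the Pieces: Proofs of Theorems 2 and 3

Let $E'$ be obtained from $E$ by Lemma 7. Theorem 9 then holds for the zeros of $E'$ as well.

**Proof of Theorem 2.** Take the system of Lemma 8, add the equation $z_0=0$, and let $C=12T$. Use the score $-E'$. Its expectation is at most 0 on the compact set $\mathbb L_r$. By Theorem 9, the value 0 is attained exactly when $P\ne\emptyset$. In that case the optimal points project onto $\varepsilon P$, where $\varepsilon=\kappa/(1+kC)$. There are $O(L)$ variables, pins and arcs, so Lemma 7 gives the stated bounds. ∎

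For Theorem 3 we let $z_0$ vary.

**Lemma 12.** *Take a solvable elementary system, an integer $C\ge12T$, and a linear objective $\sum_i\gamma_iz_i$. Let $f(z_0)$ be the maximum of the objective over solutions with the given $z_0$. There is a $k$-repulsive model with $O(C)$ variables such that, for every feasible $z_0$,*
$$F^{s_1}_r(x)=\lambda f(z_0),\qquad\text{where }\lambda=\frac1{1+k(C+z_0)},\quad x=\lambda(C+z_0).$$
*In particular, $F^{s_1}_r$ has at least as many linear pieces as $f$.*

*Proof.* The map $z_0\mapsto x$ is strictly increasing. Also
$$\lambda=1-kx\qquad\text{and}\qquad\lambda z_0=x-C(1-kx)$$
are linearly independent affine functions of $x$. Write $f(z_0)=\min_l(\omega_l+\eta_lz_0)$. Then $\lambda f(z_0)=\min_l\ell_l(x)$, where $\ell_l=\omega_l\lambda+\eta_l\lambda z_0$ is affine in $x$. Distinct pieces of $f$ give distinct pieces of this function.

Let $\Phi(q)=\sum_i\gamma_iq_{a_i}$. By Theorem 9, the maximum of $\Phi$ over zeros with $q_{s_1}=x$ is $\min_l\ell_l(x)$. Choose $M>0$ so that
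$$\Phi(q)-M\langle E'\rangle\le\ell_l(q_{s_1})$$
for every $l$ and every vertex $q$ of $\mathbb L_r$. This is possible because the inequality holds at all zeros, and $\langle E'\rangle>0$ at the finitely many other vertices. It then holds throughout $\mathbb L_r$. The score $\sum_i\gamma_ix_{a_i}-ME'$ has the required properties. ∎

**Proof of Theorem 3.** In each part, $s=s_1$.

*(i)* Write $g(u)=\min_l(\omega_l+\eta_lu)$. For an integer $C$ to be chosen, put $\kappa=\frac18$, $K=1+kC$ and $K'=K+k\kappa$. Let $P\subseteq[0,1]^2$ be defined by
$$K'\xi_2\le\omega_l(K+k\kappa\xi_1)+\eta_lK'\xi_1\qquad\text{for all }l.$$
Clear denominators, apply Lemma 8, and make $z_0$ a copy of $z_1=\kappa\xi_1$. For fixed $g$ the system has size $O(\log C)$, so $C\ge12T$ once $C$ is large.

Here $\lambda=1/(K+k\kappa\xi_1)$. The quantity
$$u=K'\lambda\xi_1=\frac{K'(1-K\lambda)}{k\kappa}$$
is an increasing affine function of $x$, and runs from 0 to 1 as $\xi_1$ does. The inequalities of $P$ say that $K'\lambda\xi_2\le g(u)$. Since $K'\lambda\ge1$ and $0\le g\le1$, equality is attained by some $\xi_2\in[0,1]$. Apply Lemma 12 with the objective $K'z_2/\kappa$.

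*(ii)* We use the sawtooth approximation of a parabola (Yarotsky, 2017; see Beach et al., 2022, for its use in linear formulations). Put $w_0=z_0$ and $\Lambda(w)=\min\{2w,2-2w\}$. Impose
$$0\le w_i\le\Lambda(w_{i-1})\qquad(1\le i\le m).$$
Halving and slack unknowns turn this into an elementary system of size $O(m)$. Let $f_m(z_0)$ be the maximum of $\sum_{i=1}^m4^{-i}w_i$.

We claim that $f_m$ is the piecewise linear interpolant of $z(1-z)$ at the multiples of $2^{-m}$. This holds for $f_0=0$. If it holds for $m-1$, then $f_{m-1}$ has slopes at least $-1$, so
$$f_m(z)=\max_{0\le w\le\Lambda(z)}\tfrac14\big(w+f_{m-1}(w)\big)=\tfrac14\big(\Lambda(z)+f_{m-1}(\Lambda(z))\big).$$
This function is linear between consecutive multiples of $2^{-m}$. At those points it equals $\frac14\Lambda(z)(2-\Lambda(z))=z(1-z)$, proving the claim.

The parabola is strictly concave, so $f_m$ has $2^m$ pieces. Apply Lemma 12 with $C=12T$.

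*(iii)* Take the system that sets $z_0=0$ and halves the constant 1 a total of $m$ times. Use the score $-E'$ with $C=12T$. Put $K=1+kC$ and $x=C/K$. By Theorem 9, the optima subject to $q_s=x$ are exactly the zeros, and each has the marginals $2^{-i}/K$. ∎

## 8 A Repulsive Triangle: Proof of Theorem 4

Part (i) is the result of WRS. A graph with no isolated vertices and no two disjoint edges is a star or a triangle, so part (iii) follows from Theorem 2. It remains to prove (ii).

For failure of tightness, take the score $\sum_ix_i-\sum_{i<j}x_ix_j$ on four variables. Its maximum is 1, while the point $q_i=\frac13$, $q_{ij}=0$ of TRI scores $\frac43$. Flipping one variable leaves a repulsive triangle.

For the rest of this section, all repulsive edges lie within a triangle $abc$.

### 8.1 Labelings

Put $D_{uv}=q_u+q_v-2q_{uv}$. In these coordinates, TRI is defined by
$$|q_u-q_v|\le D_{uv}\le\min\{q_u+q_v,\;2-q_u-q_v\},\qquad D_{uv}\le D_{uw}+D_{wv}, \tag{8}$$
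$$D_{uv}+D_{vw}+D_{uw}\le2. \tag{9}$$
We call the left side of (9) the *perimeter*. With singleton marginals fixed, lowering $D$ on pairs outside $abc$ cannot lower the score.

Consider $K_{2,3}$ with edges of length $\frac12$. Name the vertices on its smaller side $0$ and $1$, and call the other three *middle labels*. A *labeling* $\phi$ maps $V$ to these five vertices. It defines a point $q^\phi$ by
$$q_v=\operatorname{dist}(0,\phi_v),\qquad D_{uv}=\operatorname{dist}(\phi_u,\phi_v).$$
The singleton and edge marginals of $q^\phi$ lie in $\{0,\frac12,1\}$, and (8) holds. Inequality (9) fails only on triplets with three different middle labels, which have perimeter 3. Call $\phi$ *frustrated* if $abc$ is such a triplet.

We use the following theorem; see also Schrijver (2003, Chapter 72).

**Theorem 13 (Karzanov, 1987).** *Consider an undirected network with nonnegative rational capacities $\mathrm{cap}$, and nonnegative rational demands $\mathrm{dem}$ on the pairs of a set of five nodes. A fractional multiflow meeting the demands exists if and only if $\mathrm{cap}\cdot\mu\ge\mathrm{dem}\cdot\mu$ for every semimetric $\mu(u,v)=\operatorname{dist}(\psi_u,\psi_v)$, where $\psi$ maps the nodes to the vertices of $K_{2,3}$.*

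**Lemma 14.** *For every $q\in\mathrm{TRI}$, some convex combination of points $q^\phi$ has the same singleton marginals as $q$, the same values of $D$ on $abc$, and no larger value of $D$ elsewhere.*

*Proof.* Add two points $\bot,\top$, with $D_{\bot v}=q_v$, $D_{v\top}=1-q_v$ and $D_{\bot\top}=1$. By (8), $D$ is a semimetric.

Some nonnegative combination $D'$ of the semimetrics $\mu$ satisfies $D'\le D$, with equality on $\{\bot,\top,a,b,c\}$. Otherwise, Farkas' lemma would give capacities and demands that satisfy the condition of Theorem 13 but have $\mathrm{cap}\cdot D<\mathrm{dem}\cdot D$. The triangle inequality for $D$ makes this incompatible with a multiflow.

For each $v$,
$$1=D'_{\bot\top}\le D'_{\bot v}+D'_{v\top}\le1.$$
Hence $D'_{\bot v}=q_v$, and each map $\psi$ used in $D'$ sends every variable onto a shortest path from $\psi_\bot$ to $\psi_\top$. If these two vertices coincide, $\mu=0$. If they are adjacent, $\mu$ is a multiple of the semimetric of a labeling by 0 and 1. Otherwise, the shortest paths have two or three midpoints, which serve as middle labels.

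So $D'$ is a nonnegative combination of semimetrics of labelings, with $\bot\mapsto0$ and $\top\mapsto1$. The coefficients sum to $D'_{\bot\top}=1$. ∎

### 8.2 An Optimum in Thirds

Suppose that $\phi$ is not frustrated. Then some middle label is unused on $abc$. Merging it into another middle label preserves singleton marginals and distances on $abc$, and increases no distance. A labeling with at most two middle labels is the average of two integral configurations, obtained by sending those labels to $0,1$ and to $1,0$ respectively. We call this *rounding* $\phi$. It does not lower the score.

By Lemma 14 and rounding, the optimum of LP+TRI is at most the best score of a mixture of integral configurations and frustrated labelings whose mean perimeter on $abc$ is at most 2. Integral configurations have perimeter 0 or 2, and frustrated labelings have perimeter 3. An extreme such mixture is therefore either a single integral configuration, in which case we are done, or
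$$\tfrac23q^\phi+\tfrac13q^x, \tag{10}$$
where $\phi$ is frustrated and $x$ is integral with $x_a=x_b=x_c$.

It remains to place (10) inside TRI without lowering its score. Flipping all variables if necessary, assume $x_a=x_b=x_c=1$. We may take $x$ to be a best configuration with this property. Define two labelings by
$$(\phi'_v,\phi''_v)=\begin{cases}(\phi_v,\,1)&\text{if }x_v=1,\\(0,\,\phi_v)&\text{if }x_v=0.\end{cases}$$

Compare the sum $q^{\phi'}+q^{\phi''}$ with $q^\phi+q^x$. They have the same singleton marginals. They have the same $D_{uv}$ whenever $x_u=x_v$, and in particular on $abc$. If $x_u=1$ and $x_v=0$, the first sum has
$$D_{uv}=q^\phi_u+1-q^\phi_v\le1+\operatorname{dist}(\phi_u,\phi_v),$$
and the right side is the value for the second sum. Hence
$$\operatorname{score}(\phi')+\operatorname{score}(\phi'')\ge\operatorname{score}(\phi)+\operatorname{score}(x).$$

Rounding $\phi''$ gives configurations with $a,b,c$ all equal to one, so $\operatorname{score}(\phi'')\le\operatorname{score}(x)$. Thus replacing $\phi$ by $\phi'$ in (10) does not lower the score.

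Every variable with a middle label now has $x_v=1$. A triplet with perimeter 3 under $\phi'$ therefore has perimeter 0 under $x$, and the mixture satisfies (9). It lies in TRI and is optimal, and all its singleton and edge marginals are multiples of $\frac13$. ∎

## 9 Discussion

At each level $r\ge3$, the structure found by WRS holds with $r-2$ special variables and is lost with $r-1$. The models responsible are easy: they are solved by a constant number of minimum cuts, or by the next level of the hierarchy. The difficulty of general linear programming enters only through stopping one level early.

Theorem 2 gives a coordinate projection of the optimal face, and we do not know whether this can be strengthened to an affine isomorphism. Our results also do not bound the size of the integrality gap. Finally, for $r\ge4$ they leave open the non-bipartite graphs $\Gamma$ whose matching number is at most $r-2$ but whose vertex cover number is larger. The triangle shows that behaviour between tightness and universality can occur in this range.
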